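\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\nA}{|\mathcal A|}
\newcommand{\tmix}{t_{\mathrm{mix}}}
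\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ri}{\mathrm{ReInt}(\Pi)}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\newcommand{\av}[2]{\langle #1\rangle^{#2}_s}

\title{Policy Mirror Descent Explores Action Space at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lan showed that stochastic policy mirror descent (SPMD), run on-policy with no explicit exploration, solves finite discounted Markov decision processes with $\tO(1/\epsilon^2)$ samples. Their bound, and the later bound of Ju and Lan, are suboptimal in the effective horizon $H$ and the number of actions $\nA$. We close this gap by combining the log-barrier divergence with a new model-free evaluation operator, whose critic tracks the Lagrange multiplier of the policy update. Suppose the generated policies mix in time $\tmix$ and have stationary probabilities at least $\unu$. Then, with high probability and for all $\epsilon\le1$ at once, every policy executed after
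\[
\tO\Big(\frac{\nA H^2\min\{\tmix,H\}}{\unu\,\epsilon^2}+\frac{H\tmix}{\unu}\Big)
\]
steps of a single trajectory is $\epsilon$-optimal at every state. The method does not need to know $\tmix$, $\unu$ or $\epsilon$. A lower bound shows that the first term is optimal in all its parameters, up to logarithmic factors, even among methods that explore explicitly. We also treat the case in which only an optimal policy is assumed to visit every state.
\end{abstract}

\section{Introduction}\label{sec_intro}

Let $\cM=(\cS,\cA,\cP,c,\gamma)$ be a Markov decision process (MDP) with finite state and action spaces $\cS$ and $\cA$, transition kernel $\cP$, cost $c:\cS\times\cA\to[0,1]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and $\Pi$ for the set of stationary randomized policies. Under $\pi\in\Pi$ the process evolves by $A_t\sim\pi(\cdot|S_t)$ and $S_{t+1}\sim\cP(\cdot|S_t,A_t)$. The value function and the Q-function of $\pi$ are
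\[
V^\pi(s)=\EE^\pi\Big[\sum_{t\ge0}\gamma^tc(S_t,A_t)\,\Big|\,S_0=s\Big],
\qquad
Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s').
\]
Their pointwise minima $V^*$ and $Q^*$ are attained by an optimal policy $\pi^*$. We call $\pi$ \emph{$\epsilon$-optimal} if $\nrm{V^\pi-V^*}\le\epsilon$, which bounds the optimality gap under every initial distribution.

We study the online problem. The learner knows neither $\cP$ nor $c$, observes one trajectory that cannot be restarted, and pays one sample per transition. A policy gradient (PG) method that follows its current policy faces a basic difficulty here: as the policy improves, it stops collecting data on the actions it considers poor. Earlier work deals with this in three ways.

The first is to take the data from elsewhere. With a generative model, optimal rates are known for discounted MDPs \cite{azar13}, including mixing ones \cite{wang23}. Mirror descent has been combined with value iteration in that model \cite{kozuno,jialan}, and natural policy gradient is nearly minimax optimal there for finite horizons \cite{barua}. Along a trajectory of an exploring behavior policy, one can use variance-reduced Q-learning \cite{liwei}, anchored value iteration \cite{lra}, or off-policy actor-critic methods \cite{tdpmd,hamza}. These guarantees concern the output, not the policy that collects the data.

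The second is to force exploration by perturbing the policy during evaluation. This can give $\tO(1/\epsilon^2)$ samples \cite{liwulan}, but it keeps playing actions that are already known to be bad.

The third, due to Li and Lan \cite{lilan}, relies on exploration that is inherent in stochastic policy mirror descent (SPMD, \cite{lan}). They assume that the iterates have mixing time $\tmix$ and stationary probabilities at least $\unu$, and obtain the sample complexities
\begin{equation}\label{eq_lilan}
\tO\Big(\frac{\nA H^4}{\epsilon^2}\Big(H+\frac{\tmix}{\unu}\Big)\Big)
\qquad\text{and}\qquad
\tO\Big(\frac{\nA^{5/2}H^8\,\tmix}{\unu\,\epsilon^2}\Big).
\end{equation}
The first holds in expectation for a random iterate \cite[Theorem 4.1]{lilan}. The second holds with high probability for the best iterate \cite[Theorem 5.2 and Proposition 5.5]{lilan}. The strongest later result of this kind that we know is by Ju and Lan \cite{julan}. Their method uses data-driven stopping times, needs no mixing parameters, and assumes only that an optimal policy explores. Its last iterate is $\epsilon$-optimal with high probability after
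\begin{equation}\label{eq_julan}
\tO\big(\mathcal D_{\mathrm{expl}}\,\nA^{2-1/(2+\log_2H)}H^5/\epsilon^2\big)
\end{equation}
samples, where $\mathcal D_{\mathrm{expl}}$ measures the difficulty of visiting the states. These results leave open whether giving up explicit exploration costs polynomial factors in $H$ and $\nA$.

\medskip\noindent
{\bf Contributions.} We show that it does not.

First, we introduce an on-policy evaluation operator, \emph{multiplier-based estimation} (MBE), for SPMD with the log-barrier divergence. It uses $\cO(|\cS|\nA)$ memory. Its critic is matched to the Lagrange multiplier of the policy update. This leads to one inequality, \eqref{eq_master}, which shows both that each iterate is nearly optimal and that it samples the actions of every nearly optimal policy often enough.

Second, under the mixing assumption of \cite{lilan}, we prove that with high probability every policy executed after
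\begin{equation}\label{eq_main}
\tO\Big(\frac{\nA H^2\min\{\tmix,H\}}{\unu\,\epsilon^2}+\frac{H\tmix}{\unu}\Big)
\end{equation}
samples is $\epsilon$-optimal, simultaneously for all $\epsilon\in(0,1]$ (Theorem \ref{thm_main}). Up to logarithms, this improves the two bounds in \eqref{eq_lilan} by factors of at least $H^2$ and $\nA^{3/2}H^6$. It is linear in $\nA$ and at most cubic in $H$, whereas \eqref{eq_julan} has at least $\nA^{3/2}H^5$. The rate $\tO(1/\epsilon^2)$ persists if only an optimal policy is assumed to be irreducible. If that policy is unique, no other policy enters the leading term (Proposition \ref{prop_opt}).

Third, we show that no online method, including off-policy and model-based ones, can improve the first term of \eqref{eq_main} beyond logarithmic factors (Theorem \ref{thm_lower}). We also show that a bounded diameter alone does not allow such a guarantee for the executed policies (Proposition \ref{prop_diam}).

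\subsection{Notation and Terminology}

Let $\cZ=\cS\times\cA$, and let $\ri$ be the set of policies that give positive probability to every action at every state. A function on $\cS$ is also viewed as a function on $\cZ$, and operations on functions are pointwise. For $V:\cS\to\RR$, let
\[
(\cP V)(s,a)=\sum_{s'}\cP(s'|s,a)V(s'),\qquad
\Var(V)=\cP(V^2)-(\cP V)^2,\qquad
\spn(V)=\max V-\min V .
\]
The gap of an action is $\Delta(s,a)=Q^*(s,a)-V^*(s)\in[0,1+\spn(V^*)]$. Let $d^\pi_s(s')=(1-\gamma)\sum_{t\geq 0}\gamma^t\PP^\pi(S_t=s'|S_0=s)$, so that $d_s^\pi(s)\ge1/H$. For $g:\cZ\to\RR$ define the average
\[
\av{g}{\pi}=\sum_{s',a}d_s^\pi(s')\pi(a|s')g(s',a).
\]
We have $\av{c}{\pi}=V^\pi(s)/H$. By telescoping, for every $V:\cS\to\RR$,
\begin{equation}\label{eq_tele}
\av{\gamma\cP V-V}{\pi}=-V(s)/H,
\qquad\text{and hence}\qquad
\av{\Delta}{\pi}=(V^\pi(s)-V^*(s))/H.
\end{equation}
Keeping only the term $(s,a)$ in the last average gives
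\begin{equation}\label{eq_gap}
\pi(a|s)\Delta(s,a)\le V^\pi(s)-V^*(s).
\end{equation}

A policy $\pi$ is \emph{irreducible} if its state chain is. In that case $\nu^\pi$ is its stationary distribution, $\nu^\pi_{\min}=\min_s\nu^\pi(s)$, and $\thit^\pi=\max_{s,s'}\EE^\pi[\tau_{s'}|S_0=s]$, where $\tau_{s'}=\min\{t\ge1:S_t=s'\}$. The mean return time to $s$ is $1/\nu^\pi(s)$, so $1/\nu^\pi_{\min}\le\thit^\pi$. Throughout, $\cM$ is \emph{communicating}, meaning that every policy in $\ri$ is irreducible. This follows from each of the exploration assumptions used below. The notation $\cO$ hides absolute constants, and $\tO$ also hides polylogarithmic factors.

\section{Stochastic Policy Mirror Descent with the Log-barrier}\label{sec_spmd}

SPMD starts from the uniform policy $\pi_0$. Given an estimate $Q^{\pi_k,\xi_k}$ built from samples $\xi_k$ of $\pi_k$, it sets
\begin{equation}\label{eq_spmd}
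\pi_{k+1}(\cdot|s)=\operatorname*{argmin}_{p}\Big\{\eta_k\sum_aQ^{\pi_k,\xi_k}(s,a)p(a)+D^p_{\pi_k}(s)\Big\},\qquad s\in\cS,
\end{equation}
where $p$ ranges over the distributions on $\cA$. We use the Bregman divergence of the log-barrier $-\sum_a\log p(a)$:
\[
D^p_{\pi}(s)=\sum_a\Big(\frac{p(a)}{\pi(a|s)}-1-\log\frac{p(a)}{\pi(a|s)}\Big).
\]
The target accuracies, stepsizes and error tolerances are fixed as
\begin{equation}\label{eq_schedule}
\epsilon_k=2^{-k}H,\qquad
\eta_k=6\nA2^k=\frac{6\nA H}{\epsilon_k},\qquad
\theta_k=\frac1{6(k+1)(k+2)} .
\end{equation}
Thus $\sum_{k\geq 0}\theta_k=1/6$. We write $\Lambda_k=\sum_{t<k}\eta_t=6\nA(2^k-1)$ and $x_k(s,a)=1/\pi_k(a|s)$.

\begin{lemma}\label{lem_update}
Let $\pi_k\in\ri$ and $Q:\cZ\to\RR$. The update \eqref{eq_spmd} with $Q$ in place of $Q^{\pi_k,\xi_k}$ has a unique solution $\pi^+$. It lies in $\ri$, and there is a unique $\mu_k(Q):\cS\to\RR$ with
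\begin{equation}\label{eq_kkt}
1/\pi^+=x_k+\eta_k\big(Q-\mu_k(Q)\big).
\end{equation}
Moreover, $\nrm{\mu_k(Q)-\mu_k(Q')}\le\nrm{Q-Q'}$ for all $Q,Q'$.
\end{lemma}

\begin{proof}
The objective is strictly convex and tends to $+\infty$ at the boundary of the simplex. So the minimizer is unique and interior, and \eqref{eq_kkt} is its Lagrange condition. Fix $s$, and let $p,p'$ be the minimizers for $Q,Q'$. Subtract the two instances of \eqref{eq_kkt}, multiply by $p(a)p'(a)$, and sum over $a$. The left side becomes $\sum_a(p'(a)-p(a))=0$. Hence $\mu_k(Q)(s)-\mu_k(Q')(s)$ is a weighted average of the numbers $Q(s,a)-Q'(s,a)$.
\end{proof}

We call $\mu_k(Q)$ the \emph{multiplier}. At each state it is the root of the monotone scalar equation $\sum_a\pi^+(a|s)=1$, and we regard it as computed exactly.

\medskip\noindent
{\bf The multiplier as a critic.}
The analysis of \cite{lilan} bounds the divergence from $\pi_k$ to a deterministic optimal policy. For the log-barrier that divergence is infinite, so we work with \eqref{eq_kkt} directly. Consider the ideal case in which step $t$ uses $Q=c+\gamma\cP V_{t+1}$, where
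\begin{equation}\label{eq_fixed}
V_{t+1}=\mu_t(c+\gamma\cP V_{t+1}).
\end{equation}
Summing \eqref{eq_kkt} gives $x_k=\nA+\Lambda_k(c+\gamma\cP\bar V-\bar V)$, with $\bar V=\Lambda_k^{-1}\sum_{t<k}\eta_tV_{t+1}$. Since $\av{x_k}{\pi_k}=\nA$, identity \eqref{eq_tele} forces $\bar V=V^{\pi_k}$. Therefore
\begin{equation}\label{eq_igw}
\pi_k(a|s)=\frac1{\nA+\Lambda_k\big(Q^{\pi_k}(s,a)-V^{\pi_k}(s)\big)} .
\end{equation}
An action thus becomes rare only to the extent that it is bad. The rest of the paper shows that enough of this structure survives when \eqref{eq_fixed} is solved from on-policy samples.

\medskip\noindent
{\bf Related ideas in bandits and MDPs.}
For a single state, \eqref{eq_igw} is inverse gap weighting \cite{abelong}. Bounding the inverse probabilities of a policy's actions by its regret, inductively over epochs, is a technique from contextual bandits \cite{monster,falcon}; a model-based version for episodic MDPs appears in \cite{dec}. Statewise log-barrier updates were used for regret minimization in ergodic MDPs in \cite{wei}. For the entropy, using the normalizer of the update as a value, so that errors add up in the dual variable, underlies \cite{dpp,kozuno}. Doubling stepsizes with a critic that anticipates the updated policy are used in \cite{barua}. Guarantees for all executed policies are called uniform last-iterate guarantees in \cite{uli}.

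\section{Multiplier-based Estimation}\label{sec_mbe}

We solve \eqref{eq_fixed} by Halpern's anchored iteration, with sampled differences between consecutive iterates. This device is due to Lee, Bravo and Cominetti \cite{lbc}; see also \cite{lra,zurek}. We apply it to the multiplier instead of the Bellman minimum, and we sample each action in proportion to its current probability.

\subsection{Construction of the Operator}

Fix $\delta\in(0,1)$. Along with $\pi_k$, the method keeps a critic $V_k:\cS\to\RR$, starting from $V_0=0$. Iteration $k$ uses the computable parameters
\begin{equation}\label{eq_params}
B_k=\spn(V_k)+\epsilon_k+\epsilon_k^2,\quad
J_k=\Big\lceil\frac{96H}{\theta_k}\Big\rceil,\quad
L_k=\log\frac{J_k|\cZ|}{\theta_k\delta},\quad
N_k=\frac{72\,\eta_k^2L_k^2B_k}{\theta_k^2\nA}.
\end{equation}
Note that $L_k\ge\log(J_k+2)\ge1$.

The iteration splits its part of the trajectory into batches $j=0,\dots,J_k$. Batch $j$ continues from the current state and follows $\pi_k$ until each pair $(s,a)$ has been played at least
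\[
n_j(s,a)=\Big\lceil\frac{N_k\,\pi_k(a|s)}{j+1}\Big\rceil
\]
times within the batch. This happens almost surely, as $\pi_k\in\ri$. For $U:\cS\to\RR$, let $(\hat\cP_jU)(s,a)$ be the mean of $U$ over the successor states of the first $n_j(s,a)$ of these plays. By the strong Markov property, these successors are i.i.d.\ with law $\cP(\cdot|s,a)$, given the history before the batch.

Let $\clip_k$ be the pointwise projection onto $[V_k-2\epsilon_k,V_k+2\epsilon_k]$. Start from $U_0=V_k$ and $Q_0=c+\gamma\hat\cP_0U_0$, and write $Y_j=\clip_k(\mu_k(Q_j))$. For $j=1,\dots,J_k$, compute
\begin{equation}\label{eq_mbe}
U_j=U_0+\frac j{j+2}(Y_{j-1}-U_0),\qquad
Q_j=Q_{j-1}+\gamma\hat\cP_j(U_j-U_{j-1}).
\end{equation}
The MBE operator returns
\[
Q^{\pi_k,\xi_k}=Q_{J_k},\qquad V_{k+1}=U_{J_k}.
\]
Every action is drawn from $\pi_k$, and the costs are observed in batch $0$. The function averaged in a batch is known before that batch starts, so running sums suffice and the memory is $\cO(|\cZ|)$.

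\subsection{Residual and Noise}

The first lemma is the usual estimate for Halpern's iteration (cf.\ \cite{sabach,lbc}). Because of the clipping, it holds on every sample path.

\begin{lemma}\label{lem_halpern}
For $1\le j\le J_k$ we have $\nrm{U_j-U_{j-1}}\le4\epsilon_k/(j+2)$. Moreover,
\begin{equation}\label{eq_residual}
\nrm{Y_{J_k}-V_{k+1}}\le\frac{\theta_k\epsilon_k}{12H}=\frac{\theta_k\nA}{2\eta_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta_j=j/(j+2)$ and $r_j=\nrm{U_j-U_{j-1}}$. Clipping gives $\nrm{Y_j-U_0}\le2\epsilon_k$, so $r_1\le2\epsilon_k/3$. The maps $\clip_k$, $\mu_k$ and $\hat\cP_j$ are nonexpansive, so $\nrm{Y_j-Y_{j-1}}\le r_j$. Now
\[
U_{j+1}-U_j=(\beta_{j+1}-\beta_j)(Y_j-U_0)+\beta_j(Y_j-Y_{j-1}).
\]
By induction, and since $j(j+3)\le(j+1)(j+2)$,
\[
r_{j+1}\le\frac{4\epsilon_k}{(j+2)(j+3)}+\frac{4\epsilon_kj}{(j+2)^2}\le\frac{4\epsilon_k}{j+3}.
\]
For $J=J_k$, we have $Y_J-U_J=(1-\beta_J)(Y_J-U_0)+\beta_J(Y_J-Y_{J-1})$. Its norm is at most $8\epsilon_k/(J+2)$, and \eqref{eq_residual} follows from the choice of $J_k$.
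\end{proof}

Next is a span form of the total variance bound (cf.\ \cite{azar13,wang23}). We need it for all policies, including poor ones.

\begin{lemma}\label{lem_var}
For all $\pi\in\Pi$ and $s\in\cS$, $\av{\gamma^2\Var(V^*)}{\pi}\le2\,\spn(V^*)$.
\end{lemma}

\begin{proof}
Let $h=V^*-\min V^*$. From $V^*\le c+\gamma\cP V^*$ and $\min V^*\ge0$ we get $h-\gamma\cP h\le1$. Also $0\le h+\gamma\cP h\le2\,\spn(V^*)$. Hence $h^2-(\gamma\cP h)^2\le2\,\spn(V^*)$, and
\[
\gamma^2\Var(V^*)=\gamma^2\cP(h^2)-(\gamma\cP h)^2\le\gamma\cP(h^2)-h^2+2\,\spn(V^*).
\]
By \eqref{eq_tele}, $\av{\gamma\cP(h^2)-h^2}{\pi}\le0$.
\end{proof}

Define the noise of the operator by
\[
\zeta_k=Q^{\pi_k,\xi_k}-c-\gamma\cP V_{k+1}.
\]
It may be large at rarely played actions. We therefore bound it relative to the inverse probabilities $x_k$.

\begin{lemma}\label{lem_noise}
Condition on the history before iteration $k$, and suppose $\nrm{V_k-V^*}\le\epsilon_k$. With probability at least $1-\theta_k\delta$,
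\begin{equation}\label{eq_noise}
\eta_k\av{|\zeta_k|}{\pi}\le\theta_k\big(\av{x_k}{\pi}+\nA/2\big)\qquad\text{for all }\pi\in\Pi,\ s\in\cS.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ from $x,\zeta,\eta,\theta,B,J,L,N$. By \eqref{eq_mbe}, $\zeta=\sum_{j=0}^JX_j$, where
\[
X_0=\gamma(\hat\cP_0-\cP)V_k,\qquad X_j=\gamma(\hat\cP_j-\cP)(U_j-U_{j-1})\quad(j\ge1).
\]
Let $v=\gamma^2\Var(V_k)$, and evaluate all functions at a fixed pair in $\cZ$. We have $1/n_j\le(j+1)x/N$ and $\spn(V_k)\le B$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
\[
|X_0|\le\sqrt{2Lvx/N}+2LBx/(3N).
\]
For $j\ge1$, the function $U_j-U_{j-1}$ is determined before batch $j$. By Hoeffding's lemma and Lemma \ref{lem_halpern}, $X_j$ is centered and sub-Gaussian given that history, with variance proxy
\[
\frac{16\epsilon_k^2}{(j+2)^2n_j}\le\frac{16\epsilon_k^2x}{(j+2)N}.
\]
These bounds are fixed at the start of the iteration, and their sum is at most $16\epsilon_k^2xL/N$. So $|\sum_{j\ge1}X_j|\le L\epsilon_k\sqrt{32x/N}$ with probability at least $1-2e^{-L}$.

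Both estimates hold on all of $\cZ$, except with probability $4|\cZ|e^{-L}\le\theta\delta$. Multiply them by $\eta$, and apply $\sqrt{xy}\le\theta x/3+3y/(4\theta)$ to the two square roots. Since $2\eta LB/(3N)=\theta^2\nA/(108\eta L)\le\theta/3$, we obtain the pointwise bound
\begin{equation}\label{eq_pointwise}
\eta|\zeta|\le\theta x+\frac{3\eta^2L^2}{4\theta N}(2v+32\epsilon_k^2)
=\theta x+\frac{\theta\nA}{96B}(2v+32\epsilon_k^2).
\end{equation}
The hypothesis gives $v\le2\gamma^2\Var(V^*)+2\epsilon_k^2$ and $\spn(V^*)\le\spn(V_k)+2\epsilon_k$. By Lemma \ref{lem_var}, for every $\pi$ and $s$,
\[
\av{v}{\pi}\le4\,\spn(V_k)+8\epsilon_k+2\epsilon_k^2\le8B .
\]
Thus $\av{2v+32\epsilon_k^2}{\pi}\le48B$, and averaging \eqref{eq_pointwise} proves \eqref{eq_noise}.
\end{proof}

\section{SPMD with Multiplier-based Estimation}\label{sec_conv}

We first identify a deterministic condition under which the iterates both explore and converge. We then show that MBE satisfies it, and finally count the samples.

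\subsection{Inherent Exploration}

In this subsection, $\pi_0$ is uniform and $V_0=0$, while $\pi_t\in\ri$ and $V_t:\cS\to\RR$ are arbitrary for $t\ge1$. They need not be generated by the method. As before, $x_t=1/\pi_t$.

\begin{condition}[Accuracy of step $t$]\label{cond}
The function $e_t=x_{t+1}-x_t-\eta_t(c+\gamma\cP V_{t+1}-V_{t+1})$ satisfies
\[
\av{|e_t|}{\pi}\le\theta_t\big(\av{x_t}{\pi}+\nA\big)\qquad\text{for all }\pi\in\Pi,\ s\in\cS.
\]
\end{condition}

\begin{lemma}\label{lem_key}
If Condition \ref{cond} holds for all $t<k$, then
\begin{gather}
\av{x_k}{\pi}\le2\nA+2\Lambda_k\av{\Delta}{\pi}\qquad\text{for all }\pi\in\Pi,\ s\in\cS,\label{eq_cover}\\
\nrm{V^{\pi_k}-V^*}\le\epsilon_k,\qquad\nrm{V_k-V^*}\le\epsilon_k.\label{eq_values}
\end{gather}
\end{lemma}

\begin{proof}
For $k=0$ the claims follow from $x_0=\nA$ and $\epsilon_0=H$. Let $k\ge1$, assume them for smaller indices, and fix $s$. By \eqref{eq_tele}, for every $\pi$ and $t<k$,
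\begin{equation}\label{eq_step}
\av{x_{t+1}-x_t}{\pi}=\eta_t\av{\Delta}{\pi}+\frac{\eta_t}H\big(V^*(s)-V_{t+1}(s)\big)+\av{e_t}{\pi}.
\end{equation}
Summing over $t<k$ gives
\begin{equation}\label{eq_sum}
\av{x_k}{\pi}-\nA=\Lambda_k\av{\Delta}{\pi}+W+E^\pi,
\end{equation}
where $W=\sum_{t<k}\eta_t(V^*(s)-V_{t+1}(s))/H$ does not depend on $\pi$, and $E^\pi=\sum_{t<k}\av{e_t}{\pi}$. Condition \ref{cond} and the induction hypothesis yield
\[
|E^\pi|\le\sum_{t<k}\theta_t\big(3\nA+2\Lambda_t\av{\Delta}{\pi}\big)\le\tfrac12\nA+\tfrac13\Lambda_k\av{\Delta}{\pi}.
\]
For $\pi=\pi_k$ the left side of \eqref{eq_sum} is zero, because $\sum_a\pi_k(a|s')x_k(s',a)=\nA$ at every $s'$. Hence $W\le\frac12\nA-\frac23\Lambda_k\av{\Delta}{\pi_k}$. Substituting this into \eqref{eq_sum}, we get for every $\pi$
\begin{equation}\label{eq_master}
\av{x_k}{\pi}+\tfrac23\Lambda_k\av{\Delta}{\pi_k}\le2\nA+\tfrac43\Lambda_k\av{\Delta}{\pi}.
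\end{equation}
Both terms on the left are nonnegative. Dropping the second proves \eqref{eq_cover}. Dropping the first and taking $\pi=\pi^*$ gives
\[
V^{\pi_k}(s)-V^*(s)=H\av{\Delta}{\pi_k}\le3\nA H/\Lambda_k\le\epsilon_k,
\]
since $\Lambda_k\ge3\nA2^k$.

Finally, take $\pi=\pi^*$ and $t=k-1$ in \eqref{eq_step}. By \eqref{eq_cover}, both $\av{x_k}{\pi^*}$ and $\av{x_{k-1}}{\pi^*}$ lie in $[0,2\nA]$. Therefore
\[
\frac{\eta_{k-1}}H|V_k(s)-V^*(s)|\le2\nA+3\nA\theta_{k-1}\le3\nA .
\]
As $\eta_{k-1}=3\nA2^k$, this completes the proof of \eqref{eq_values}.
\end{proof}

For any $\cO(\epsilon_k)$-optimal policy $\pi$, inequality \eqref{eq_cover} says that $1/\pi_k$ has average $\cO(\nA)$ along the trajectories of $\pi$. In this sense $\pi_k$ samples the relevant actions as well as the uniform policy does. A pointwise bound on $1/\pi_k$ loses a factor $H$, as in \eqref{eq_probs} below, which is why we control the noise through averages.

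\subsection{Global Convergence of SPMD with MBE}

From now on, $(\pi_k,V_k)$ are generated by \eqref{eq_spmd} and MBE, with the parameters \eqref{eq_schedule} and \eqref{eq_params}.

\begin{theorem}\label{thm_conv}
Let $\cM$ be communicating. With probability at least $1-\delta/6$, the bounds \eqref{eq_cover} and \eqref{eq_values} hold for all $k\ge0$. On the same event, for all $k$ and $(s,a)$,
\begin{equation}\label{eq_probs}
\frac1{\pi_k(a|s)}\le2\nA H\Big(1+\frac{6\Delta(s,a)}{\epsilon_k}\Big),
\qquad
\pi_k(a|s)\Delta(s,a)\le\epsilon_k.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cE_k$ be the event that Condition \ref{cond} holds for all $t<k$. It is determined before iteration $k$. On $\cE_k$, Lemma \ref{lem_key} gives $\nrm{V_k-V^*}\le\epsilon_k$, so Lemma \ref{lem_noise} applies. We show that $\cE_k$ and \eqref{eq_noise} together imply $\cE_{k+1}$. The argument is pathwise, and its main step is to show that the last clipping is inactive.

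For the realized noise $\zeta_k$, define
\[
\cT(V)=\mu_k(c+\gamma\cP V+\zeta_k).
\]
By Lemma \ref{lem_update}, $\cT$ is a $\gamma$-contraction. Let $V^\circ$ be its fixed point. Let $\pi^\circ$ be the policy that \eqref{eq_spmd} produces from $\pi_k$ with the estimate $c+\gamma\cP V^\circ+\zeta_k$. Then \eqref{eq_kkt} reads
\[
1/\pi^\circ=x_k+\eta_k(c+\gamma\cP V^\circ-V^\circ)+\eta_k\zeta_k.
\]
By \eqref{eq_noise}, Condition \ref{cond} holds at step $k$ with $(\pi^\circ,V^\circ)$ in place of $(\pi_{k+1},V_{k+1})$. Lemma \ref{lem_key}, applied to this modified sequence, gives $\nrm{V^\circ-V^*}\le\epsilon_k/2$. Hence $\nrm{V^\circ-V_k}\le3\epsilon_k/2$.

It follows that $V^\circ$ is also the fixed point of the $\gamma$-contraction $\clip_k\circ\cT$. This map sends $V_{k+1}$ to $Y_{J_k}$, because $\cT(V_{k+1})=\mu_k(Q_{J_k})$. So \eqref{eq_residual} implies
\[
\nrm{V_{k+1}-V^\circ}\le H\nrm{Y_{J_k}-V_{k+1}}\le\epsilon_k/12,
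\]
and consequently
\[
\nrm{\mu_k(Q_{J_k})-V_k}\le\nrm{\cT(V_{k+1})-\cT(V^\circ)}+\nrm{V^\circ-V_k}<2\epsilon_k.
\]
Thus $\mu_k(Q_{J_k})=Y_{J_k}$. For the actual update, \eqref{eq_kkt} now gives
\[
e_k=\eta_k\zeta_k+\eta_k(V_{k+1}-Y_{J_k}).
\]
By \eqref{eq_noise} and \eqref{eq_residual}, Condition \ref{cond} holds at step $k$.

We conclude that $\PP(\cE_k\setminus\cE_{k+1})\le\theta_k\delta$. All $\cE_k$ therefore hold with probability at least $1-\delta/6$, and Lemma \ref{lem_key} gives \eqref{eq_cover} and \eqref{eq_values}.

For \eqref{eq_probs}, let $\pi$ play $a$ at $s$ and agree with $\pi^*$ elsewhere. Then $\av{\Delta}{\pi}=d_s^\pi(s)\Delta(s,a)$ and $\av{x_k}{\pi}\ge d_s^\pi(s)x_k(s,a)$. Divide \eqref{eq_cover} by $d_s^\pi(s)\ge1/H$ and use $\Lambda_k\le6\nA H/\epsilon_k$ to obtain the first bound. The second follows from \eqref{eq_gap}.
\end{proof}

\begin{remark}[Error of the MBE estimator]
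MBE anticipates the policy update, and is not designed to be unbiased for $Q^{\pi_k}$. It still estimates $Q^{\pi_k}$ well at good actions. Suppose $\cE_k$ and \eqref{eq_noise} hold. Applying \eqref{eq_noise} and \eqref{eq_cover} to the policy in the last paragraph of the proof gives $|\zeta_k|\le\theta_k(\epsilon_k/2+2\Delta)$. Since $\nrm{V_{k+1}-V^{\pi_k}}\le3\epsilon_k/2$, it follows that $|Q^{\pi_k,\xi_k}-Q^{\pi_k}|\le2\epsilon_k+\Delta/6$.
\end{remark}

\subsection{Sample Complexity}

Theorem \ref{thm_conv} uses no mixing property. The state chains affect only the number $T_k$ of transitions in iteration $k$. The next lemma is proved in Appendix \ref{sec_supp}.

\begin{lemma}\label{lem_time}
Given the history before iteration $k$, with probability at least $1-4\theta_k\delta$,
\[
T_k\le L_k\Big(\frac{8N_k+36J_k\nrm{x_k}}{\nu^{\pi_k}_{\min}}+8J_k\thit^{\pi_k}\Big).
\]
\end{lemma}

On the event of Theorem \ref{thm_conv} we have
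\[
B_k\le\spn(V^*)+3\epsilon_k+\epsilon_k^2,\qquad
\nrm{x_k}\le\frac{14\nA H(1+\spn(V^*))}{\min\{1,\epsilon_k\}}.
\]
Also $N_k=2592\,\nA H^2L_k^2B_k/(\theta_k\epsilon_k)^2$ and $J_k=\cO((k+1)^2H)$. The failure probabilities in Lemma \ref{lem_time} sum to $2\delta/3$. So, with probability at least $1-\delta$, the conclusions of Theorem \ref{thm_conv} hold together with
\begin{equation}\label{eq_Tk}
T_k=\cO\Big((k+1)^4L_k^3\Big[\frac{\nA H^2(1+\spn(V^*))}{\nu^{\pi_k}_{\min}\min\{1,\epsilon_k\}^2}+H\thit^{\pi_k}\Big]\Big)
\qquad\text{for all }k\geq 0.
\end{equation}
We call this the \emph{good event}. We first specialize it to the setting of \cite{lilan}.

\begin{assumption}\label{assump}
There are an integer $\tmix\ge1$ and a number $\unu>0$ such that every generated policy $\pi_k$ has a stationary distribution $\nu^{\pi_k}\ge\unu$ with
\[
\max_s\big\|\PP^{\pi_k}(S_{\tmix}\in\cdot\,|S_0=s)-\nu^{\pi_k}\big\|_{\mathrm{TV}}\le1/4 .
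\]
\end{assumption}

Li and Lan assume the same lower bound $\unu$ for their iterates, and an $\ell_1$ distance to stationarity of at most $C\rho^{t+1}$ at time $t$. This implies the displayed inequality for their choice $\tmix=\lceil\log_\rho(\unu/2C)\rceil$. In an ergodic MDP, constants that hold for all policies serve both analyses.

\begin{theorem}\label{thm_main}
Suppose Assumption \ref{assump} holds. With probability at least $1-\delta$, the following is true for all $\epsilon\in(0,1]$. Let $K=\lceil\log_2(H/\epsilon)\rceil$. Every policy $\pi_k$ with $k\ge K$ is $\epsilon$-optimal, and the number of samples drawn before $\pi_K$ is formed is
\[
\cO\Big(K^5\log^3\Big(\frac{2|\cZ|HK}\delta\Big)
\Big[\frac{\nA H^2\min\{\tmix,H\}}{\unu\,\epsilon^2}+\frac{H\tmix\log(2/\unu)}{\unu}\Big]\Big).
\]
\end{theorem}

\begin{proof}
Let $\bar d(t)$ be the largest total variation distance between the time-$t$ laws of the chain of $\pi_k$ from two initial states. It is submultiplicative and bounds the distance to stationarity \cite[Section 4.4]{levin}. As $\bar d(\tmix)\le1/2$, we have $\bar d(t)\le2^{-\lfloor t/\tmix\rfloor}$.

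Let $\ell=\tmix\lceil\log_2(2/\unu)\rceil$. Every $\ell$-step transition probability is then at least $\unu/2$. Hence $\cM$ is communicating and $\thit^{\pi_k}\le2\ell/\unu$. Moreover, $\spn(V^{\pi_k})\le\sum_{t\ge0}\bar d(t)\le2\tmix$.

Now work on the good event. For $k\ge K$ we have $\epsilon_k\le\epsilon$, so $\pi_k$ is $\epsilon$-optimal. In particular, $\spn(V^*)\le\spn(V^{\pi_K})+1$. Together with $\spn(V^*)\le H$, this gives $1+\spn(V^*)\le4\min\{\tmix,H\}$. For $k<K$ we have $\min\{1,\epsilon_k\}\ge\epsilon$ and $L_k=\cO(\log(2|\cZ|HK/\delta))$. Summing \eqref{eq_Tk} over $k<K$ proves the bound.
\end{proof}

The iterates are the only policies that interact with the environment. Theorem \ref{thm_main} therefore also says that the policy in use at time $t$ has gap $\tO(t^{-1/2})$. By \eqref{eq_probs}, the probability of each suboptimal action decays at that rate too.

We next make an assumption on an optimal policy alone. This relaxation was suggested in \cite[Remark 5.2]{lilan} and first carried out in \cite{julan}. We do not need aperiodicity.

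\begin{proposition}[Exploring optimal policy]\label{prop_opt}
Suppose some optimal policy $\pi^*$, possibly randomized, is irreducible. Choose an integer $\ell$ and $q>0$ with $\PP^{\pi^*}(\tau_{s'}\le\ell\,|\,S_0=s)\ge q$ for all $s,s'$, and let $\kappa=\ell(2\nA H)^\ell/q$. Then the conclusion of Theorem \ref{thm_main} holds without Assumption \ref{assump}, with the sample bound
\[
\tO\big(\kappa\,\nA H^2(1+\spn(V^*))/\epsilon^2\big).
\]
If $\pi^*$ is the only optimal policy, it also holds with the sample bound
\begin{equation}\label{eq_unique}
\tO\Big(\frac{\nA H^2(1+\spn(V^*))}{\nu^{\pi^*}_{\min}\,\epsilon^2}+C_\cM\Big),
\end{equation}
where $C_\cM$ depends only on $\cM$.
\end{proposition}

\begin{proof}
Irreducibility of $\pi^*$ makes $\cM$ communicating, so we may work on the good event. The policy $\pi^*$ plays only actions with $\Delta=0$, and so \eqref{eq_probs} gives $\pi_k\ge\pi^*/(2\nA H)$. Comparing the probabilities of paths of length $\ell$, we get $\PP^{\pi_k}(\tau_{s'}\le\ell\,|\,S_0=s)\ge q(2\nA H)^{-\ell}$. Thus $1/\nu^{\pi_k}_{\min}\le\thit^{\pi_k}\le\kappa$. Summing \eqref{eq_Tk} over $k<K$ gives the first bound.

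If $\pi^*$ is unique, it is deterministic, and every action it does not play has a positive gap. By \eqref{eq_probs}, $\pi_k\to\pi^*$ at a deterministic rate. The stationary distribution is continuous at an irreducible transition matrix. So there is $k_0$, depending only on $\cM$, with $\nu^{\pi_k}_{\min}\ge\nu^{\pi^*}_{\min}/2$ for $k\ge k_0$. Use this in the first term of \eqref{eq_Tk} for $k\ge k_0$, and use $\kappa$ in all other terms. This proves \eqref{eq_unique}.
\end{proof}

The constant $\kappa$ is exponential in $\ell$, and we do not claim that it is always smaller than $\mathcal D_{\mathrm{expl}}$ in \eqref{eq_julan}. In \eqref{eq_unique} it enters only through $C_\cM$, and the leading term is at most $\tO(\nA H^3/(\nu^{\pi^*}_{\min}\epsilon^2))$.

\section{Lower Bounds for Online Methods}\label{sec_lower}

Lower bounds that are linear in the mixing time are known for generative models \cite{jinsidford,wang23}. To compare with Theorem \ref{thm_main}, we also need to control the stationary distribution of every policy. We give a construction of the same type, and use the change-of-measure argument of \cite{auer}.

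\begin{theorem}\label{thm_lower}
Let $\nA\ge2$, $\unu\le1/4$, $\min\{\tmix,H\}\ge8$ and $0<\epsilon\le H/216$. There is a family of MDPs, with a common initial state, in which every policy satisfies the bounds of Assumption \ref{assump} and for which the following holds. Suppose a method chooses its actions in any way and outputs a policy after
\[
T\le10^{-8}\,\frac{\nA H^2\min\{\tmix,H\}}{\unu\,\epsilon^2}
\]
transitions. Then, on some member of the family, its output is $\epsilon$-optimal with probability at most $3/4$.
\end{theorem}

\begin{proof}
Let $p=2/\min\{\tmix,H\}\le1/4$, $n=\lfloor1/(4\unu)\rfloor\ge1/(8\unu)$ and $\alpha=216\epsilon/H\le1$. The bound on $T$ implies $T\le n\nA/(64p\alpha^2)$.

The states are $0,1,\dots,n$, the initial state is $0$, and the family is indexed by $(a_1,\dots,a_n)\in\cA^n$. At state $0$ the cost is $0$; under any action, the chain moves to each $i\ge1$ with probability $p/n$, and otherwise stays. At a state $i\ge1$ the cost is $1$; the chain moves to $0$ with probability $p(1+\alpha)$ under action $a_i$ and with probability $p$ under the other actions, and otherwise stays.

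Fix a policy $\pi$, and let $z_i=\pi(a_i|i)$ and $\bar z=\frac1n\sum_iz_i$. Every state leads to $0$ with probability at least $p$. So the distance to stationarity at time $\tmix$ is at most $(1-p)^{\tmix}\le e^{-2}<1/4$. The balance equations give $\nu^\pi(i)=\nu^\pi(0)/(n(1+\alpha z_i))$. Hence $\nu^\pi(0)\ge1/2$ and $\nu^\pi(i)\ge1/(4n)\ge\unu$.

Let $g=V^\pi(0)/H$ and $h_i=V^\pi(i)-V^\pi(0)$. The Bellman equations are
\[
\big(1-\gamma+\gamma p(1+\alpha z_i)\big)h_i=1-g,\qquad g=\frac{\gamma p}n\sum_ih_i .
\]
They give $g=F/(1+F)$, where
\[
F=\frac1n\sum_i\frac1{b+\alpha z_i}\le1,\qquad b=1+\frac{1-\gamma}{\gamma p}\in[1,2].
\]
Replacing every $z_i$ by $1$ lowers $F$ by at least $\alpha(1-\bar z)/9$, and therefore lowers $g$ by at least $\alpha(1-\bar z)/36$. Thus $V^\pi(0)-V^*(0)\ge6\epsilon(1-\bar z)$, and an $\epsilon$-optimal policy must have $\bar z\ge5/6$.

Now let $\pi$ be the output of the method. Fix $i$ and $(a_j)_{j\ne i}$. Let $\PP_a$ be the law of the run when $a_i=a$, and $\PP_\circ$ its law when all actions at $i$ have exit probability $p$. Let $T_{i,a}$ count the plays of $(i,a)$. We have $\PP_\circ(S_{t+1}=i)\le(1-p)\PP_\circ(S_t=i)+p/n$. So $\PP_\circ(S_t=i)\le1/n$ for all $t$, and $\sum_a\EE_\circ T_{i,a}\le T/n$.

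The relative entropy between Bernoulli laws with means $p$ and $p'=p(1+\alpha)\le1/2$ is at most $(p-p')^2/(p'(1-p'))\le2p\alpha^2$. By the chain rule and Pinsker's inequality,
\[
\EE_a\,\pi(a|i)\le\EE_\circ\,\pi(a|i)+\sqrt{p\alpha^2\,\EE_\circ T_{i,a}} .
\]
Average over $a$ using Jensen's inequality, and then over $(a_j)_{j\ne i}$ and $i$. For a uniformly random member of the family, this gives
\[
\EE\bar z\le\frac1\nA+\alpha\sqrt{\frac{pT}{n\nA}}\le\frac58 .
\]
Markov's inequality yields $\PP(\bar z\ge5/6)\le3/4$.
\end{proof}

The second term of \eqref{eq_main} is at most the first whenever $\tmix\le\nA H^2/\epsilon^2$. In that regime, Theorems \ref{thm_main} and \ref{thm_lower} determine the minimax sample complexity up to logarithmic factors, on their common range of parameters.

Our last result shows that the exploration constants in Section \ref{sec_conv} cannot be replaced by the diameter, that is, the largest expected time needed to steer from one state to another.

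\begin{proposition}\label{prop_diam}
Fix $r\in(1/3,1)$ and $C>0$. Consider a method that selects a policy $\pi^{(t)}$ from its past observations and draws $A_t\sim\pi^{(t)}(\cdot|S_t)$. There is an MDP with two states, two actions, $\gamma=1/2$ and diameter at most $4$, on which the event
\[
\nrm{V^{\pi^{(t)}}-V^*}\le Ct^{-r}\quad\text{for all }t\ge1
\]
has probability less than $3/4$.
\end{proposition}

\begin{proof}
At state $0$, one action stays at cost $0$, and the other moves to state $1$ at cost $1$. At state $1$ the cost is $1$, and the two actions return to $0$ with probabilities $1/2+\alpha$ and $1/2-\alpha$, where $\alpha\in(0,1/4]$. Each $\alpha$ gives two MDPs, according to which action is better at state $1$. Leaving state $0$ has gap at least $1$, and the worse action at state $1$ has gap $\alpha V^*(1)\ge\alpha$.

Suppose the event has probability at least $3/4$ on all these MDPs. By \eqref{eq_gap}, we may cap the probability of leaving state $0$ at time $t\geq 1$ by $Ct^{-r}$ without changing any successful run. Then $\PP(S_{t+1}=1)\le\frac34\PP(S_t=1)+Ct^{-r}$. So the expected number of visits to state $1$ by time $T$ is at most $C'T^{1-r}$, where $C'$ depends only on $C$ and $r$.

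Take $T$ large and $\alpha=3CT^{-r}$. The relative entropy between the laws of the run up to the choice of $\pi^{(T)}$, under the two MDPs, is $\cO(C'T^{1-r}\alpha^2)$. This tends to $0$ because $r>1/3$. But by \eqref{eq_gap}, success requires $\pi^{(T)}$ to give probability at least $2/3$ to the better action at state $1$. The two laws must therefore be at total variation distance at least $1/2$, which contradicts Pinsker's inequality.
\end{proof}

\section{Concluding Remarks}

Under uniform mixing, SPMD attains the minimax sample complexity, up to logarithmic factors and an additive mixing term, while drawing every action from its current policy. The guarantee covers every executed policy and every state. It rests on matching the critic to the multiplier of the log-barrier update, after which \eqref{eq_master} gives exploration and convergence together.

Several questions remain. First, our result uses a new evaluation operator, and we do not know whether the Monte Carlo operators of \cite{lilan} can reach the same rate. Second, we have not optimized the constants or the logarithmic factors, and we do not claim optimality for $\epsilon>1$. Third, it would be useful to obtain a bound like \eqref{eq_unique} when there are several optimal policies, and to extend the method to function approximation.

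\appendix
\section{Supplementary Proof}\label{sec_supp}

\begin{proof}[Proof of Lemma \ref{lem_time}]
We drop the index $k$ and the superscript $\pi_k$. Consider the chain that starts at the beginning of batch $j$ and follows $\pi_k$ forever. Below, $\EE_y$ denotes expectation from the initial state $y$.

Fix $s$ and write $\tau=\tau_s$. We first recall Kac's moment bound. For an integer $m\ge1$ we have $\tau^m\le m\sum_{i=0}^{\tau-1}(\tau-i)^{m-1}$. By the Markov property,
\[
\EE_y\tau^m\le m\sum_{i\ge0}\PP_y(\tau>i)\max_{y'}\EE_{y'}\tau^{m-1}
=m\,\EE_y\tau\,\max_{y'}\EE_{y'}\tau^{m-1}.
\]
Induction gives $\EE_y\tau^m\le m!\,\thit^{m-1}\EE_y\tau$. For $\lambda=1/(2\thit)$ it follows that
\[
\EE_ye^{\lambda\tau}\le1+2\lambda\EE_y\tau\le\exp(2\lambda\EE_y\tau).
\]
Let $\sigma_u$ be the $u$-th positive time at which the chain is at $s$. The strong Markov property and $\EE_s\tau=1/\nu(s)$ give
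\[
\EE_ye^{\lambda\sigma_u}\le\exp\big(2\lambda(\thit+(u-1)/\nu_{\min})\big).
\]
By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq_visits}
\sigma_u+1\le\frac{2(u-1)}{\nu_{\min}}+2(1+L)\thit+1\le\frac{2u}{\nu_{\min}}+4L\thit .
\end{equation}

Take $u=u_j=\lceil2N/(j+1)+8L\nrm{x}\rceil$. The number of plays of $a$ during these $u_j$ visits to $s$ is binomial, with mean
\[
u_j\pi_k(a|s)\ge\frac{2N\pi_k(a|s)}{j+1}+8L\ge\max\{2n_j(s,a),8L\}.
\]
By the Chernoff bound, this number is at least $n_j(s,a)$ with probability at least $1-e^{-L}$. If these events and \eqref{eq_visits} hold for all $s$ and $a$, then batch $j$ takes at most $2u_j/\nu_{\min}+4L\thit$ transitions.

Over all batches, the failure probability is at most $2(J+1)|\cZ|e^{-L}\le4\theta_k\delta$. Finally,
\[
\sum_{j=0}^Ju_j\le2N(1+\log(J+1))+9(J+1)L\nrm{x}\le4NL+18JL\nrm{x}.
\]
Adding the lengths of the $J+1\le2J$ batches proves the lemma.
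\end{proof}

\end{document}
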